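# A Weighted Least-Squares Method for Efficient Identification of Markov Parameters with an Unknown Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted least-squares is the natural estimator of the first $T$ Markov parameters of a linear system from $N$ trajectories. Its known non-asymptotic error bound is proved for SISO systems, uses the true noise model, requires $N\gtrsim T$, and grows like $T^{3/2}$. In this contribution we treat MIMO systems whose noise model is unknown. We show that a weighted least-squares estimator with estimated weights attains, outside an event of probability $\delta$, the Cramér–Rao covariance up to the factor $1+c\{(n_u+n_y)(1+\log T)+\log(1/\delta)\}/N$. The constant $c$ is universal, so the guarantee is the same for stable and unstable systems of every order. A corresponding error bound with leading constant one holds in every norm. We also prove a lower bound for all estimators: the Cramér–Rao bound can be approached uniformly if and only if $N/((n_u+n_y)\log T)\to\infty$. For unstable systems, the estimator can be more accurate than ordinary least-squares by a factor of order $\sqrt T$.

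**Keywords:** Non-asymptotic identification, Markov parameters, weighted least-squares, Cramér–Rao bound.

## 1. Introduction

Many identification methods begin by estimating Markov parameters, and their accuracy carries over to the resulting model and controller. Classical theory shows that, for a fixed stable system and enough data, an estimated noise model can replace the true one at no cost. This principle underlies feasible generalized least-squares (Amemiya, 1973) and multi-step methods based on high-order ARX models (Galrinho et al., 2018). Non-asymptotic analysis asks how much data this takes.

For fully observed systems, Zhou and Tu (2026) match the asymptotic error of ordinary least-squares (OLS) in the Frobenius norm up to constant factors. Shekhtman et al. (2025) obtain nearly instance-optimal rates for maximum likelihood from many trajectories. For partially observed and possibly unstable systems, Zheng and Li (2020) analyze OLS with $N\gtrsim n_uT$ trajectories of length $T$. The work closest to ours is He, Rojas and Hjalmarsson (2024). They show that, in the SISO case, weighted least-squares (WLS) with the optimal weighting matrix improves the bound of Zheng and Li by a constant factor. They also estimate the weighting matrix, by a regression that needs about $(n_u+n_y)T$ trajectories, and study its effect as $N\to\infty$. A related problem, learning a stable scalar autoregressive filter of length $T$ in the $\mathcal H_\infty$ norm, is solved by Lee and Zhang (2019) with order $T^2$ trajectories.

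These results leave open whether the accuracy of optimally weighted least-squares is available from few trajectories. The difficulty is that the noise model has order $n_y^2T$ unknown coefficients, and the optimal weighting matrix can be arbitrarily ill-conditioned.

In this contribution we show that order $(n_u+n_y)\log T$ trajectories suffice, whatever the system. The estimator consists of one linear regression and a recursion. Its error equals a Gaussian variable with the Cramér–Rao covariance, plus a remainder that is small relative to the size of this variable in any given norm. We further show that no estimator is uniformly efficient with fewer trajectories. As far as we know, this is the first finite-sample efficiency guarantee for Markov parameters with an unknown noise model that is uniform over all systems.

Section 2 formulates the problem. Section 3 presents the estimator and the main theorem. Section 4 analyzes the estimated weighting matrix and proves the lower bound. Section 5 contains examples, and Section 6 concludes. A lemma on random Toeplitz matrices is proved in the Appendix.

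*Notations:* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $X^\dagger$ is the conjugate transpose. Spaces of matrices carry the Frobenius norm, to which Lipschitz constants, projections and covariances refer. For a block row $X=[X_0\ \cdots\ X_{T-1}]$, let $\mathcal T_X$ be the block lower-triangular Toeplitz matrix with blocks $X_{t-s}$, $t\ge s$. We define $X*X'$ and $X^{-1}$ by $\mathcal T_{X*X'}=\mathcal T_X\mathcal T_{X'}$ and $\mathcal T_{X^{-1}}=\mathcal T_X^{-1}$, and write $I$ also for the unit of $*$. Then
$$\|\mathcal T_X\|_F^2=\sum_k(T-k)\|X_k\|_F^2,\qquad \|X*X'\|\le\|X\|\,\|\mathcal T_{X'}\|.$$
The symbols $c,c',c_1,\dots$ denote positive universal constants, and $a\lesssim b$ means $a\le cb$. A complex standard Gaussian matrix is $(V_1+\mathrm iV_2)/\sqrt2$ with $V_1,V_2$ independent and real standard Gaussian.

## 2. Problem Statement

We study the system
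$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+Du_t+e_t,\qquad x_0=0. \tag{1}$$
The inputs $u_t\sim\mathcal N(0,\sigma_u^2I_{n_u})$ and innovations $e_t\sim\mathcal N(0,\Sigma_e)$ are all independent, and $\Sigma_e\in\mathbb R^{n_y\times n_y}$ is positive definite and unknown. Nothing is assumed about the state dimension or the eigenvalues of $A$ and $A-KC$. The Markov parameters are
$$G=[D\ \ CB\ \ \cdots\ \ CA^{T-2}B],\qquad H=[I\ \ CK\ \ \cdots\ \ CA^{T-2}K].$$

We observe $N$ independent rollouts for $0\le t<T$. Let the $i$th columns of $Y$, $U$ and $E$ stack the outputs, inputs and innovations of rollout $i$. With $F_k=H_k\Sigma_e^{1/2}/\sigma_u$,
$$Y=\mathcal T_GU+\mathcal T_HE=\sigma_u(\mathcal T_G\bar U+\mathcal T_F\bar E), \tag{2}$$
where $\bar U$ and $\bar E$ are independent standard Gaussian matrices. For any estimator $\hat G$ we write $\tilde G=\hat G-G$.

If $F$ is known and $G$ is a free parameter, the Fisher information is the quadratic form $X\mapsto N\|\mathcal T_F^{-1}\mathcal T_X\|_F^2$. Its inverse, the Cramér–Rao bound, is the covariance of the block row $\Gamma$ with
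$$\Gamma_t=\frac1{\sqrt N}\sum_{k=0}^t\frac{F_{t-k}\,z_k}{\sqrt{T-k}}, \tag{3}$$
where the $z_k$ are independent standard Gaussian $n_y\times n_u$ matrices.

For a seminorm $\nu$, let $s_\nu$ be the Lipschitz constant of $z\mapsto\nu(\Gamma)$. For $0<\delta<1$, put
$$r_\nu=\mathbb E\nu(\Gamma)+s_\nu\sqrt{2\log(2/\delta)}.$$
This is the usual Gaussian confidence radius for $\nu(\Gamma)$. We also abbreviate
$$d=n_u+n_y,\qquad L=1+\log T,\qquad \tau=dL+\log(1/\delta),\qquad \epsilon=\sqrt{\tau/N}.$$

The proofs use the following known facts, in which $z$ is standard Gaussian and $\nu$ is a seminorm.

- **(G1)** If $f$ is $\kappa$-Lipschitz, then $\mathbb P(f(z)>\mathbb Ef(z)+\kappa t)\le\exp(-t^2/2)$ and $\operatorname{Var}f(z)\le\kappa^2$. Also, $\mathbb E\nu(z)^2\lesssim(\mathbb E\nu(z))^2$, and $\mathbb E\|z\|\le\sqrt p+\sqrt{p'}$ for a real $p\times p'$ matrix $z$.
- **(G2)** If $\xi,\xi'$ are centered Gaussian and $\operatorname{Cov}\xi\preccurlyeq\operatorname{Cov}\xi'$, then $\mathbb E\nu(\xi)\le\mathbb E\nu(\xi')$.
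- **(G3)** (Pisier, 1986, Theorem 2.2.) If $f$ is vector-valued, locally Lipschitz and integrable, and $z'$ is an independent copy of $z$, then $\mathbb E\nu(f(z)-\mathbb Ef(z))\le\frac\pi2\mathbb E\nu(\mathrm Df(z)[z'])$. By (G2), the right side is at most $\frac\pi2\kappa\,\mathbb E\nu(\gamma)$ when $f$ is $\kappa$-Lipschitz and $\gamma$ is standard Gaussian in the target space.
- **(G4)** (Bandeira, Boedihardjo and van Handel, 2023, Corollary 2.2 and Lemma 2.5.) A $p\times p'$ matrix $X$ with centered, jointly Gaussian entries satisfies
$$\mathbb E\|X\|\lesssim\|\mathbb EXX^\top\|^{1/2}+\|\mathbb EX^\top X\|^{1/2}+\|\operatorname{Cov}X\|^{1/2}\log^{3/2}(p+p').$$

## 3. Identifying Markov Parameters

### 3.1 Ordinary Least-Squares

The OLS estimator minimizes $\|Y-\mathcal T_XU\|_F$ over $X$. To compare it with WLS we need a lower bound on its error.

**Lemma 1.** *For every SISO system, with probability at least $0.9$,*
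$$\|\tilde G_{\rm ols}\|\ge c'\|F\|/\sqrt{N+T}.$$

**Proof.** The normal equation for the last coefficient is
$$\sum_k(\tilde G_{\rm ols})_k\,w_k=\sum_i(\mathcal T_F\bar E)_{T-1,i}\,\bar u_0^{(i)},\qquad w_k=\sum_i\bar u^{(i)}_{T-1-k}\bar u_0^{(i)}.$$
Given $\bar U$, the right side is centered Gaussian with variance $\|F\|^2\sum_i(\bar u_0^{(i)})^2$. Its modulus is therefore $\gtrsim\|F\|\sqrt N$ with probability at least $0.95$. Since $\mathbb E\|w\|^2=N(N+T+1)$, the Markov and Cauchy–Schwarz inequalities give the claim. ∎

### 3.2 Weighted Least-Squares

The optimal weighting matrix is $W^\star=(\mathcal T_F\mathcal T_F^\top)^{-1}$, and the corresponding estimator $\hat G^\star_{\rm wls}$ minimizes $\|\mathcal T_F^{-1}(Y-\mathcal T_XU)\|_F$. For SISO systems with $\Sigma_e=\sigma_e^2$, He et al. (2024, Theorem 2) prove that, with probability at least $1-\delta$,
$$\|\tilde G^\star_{\rm wls}\|\le16\frac{\sigma_e}{\sigma_u}\|H\|\sqrt{\frac{(T^3+T^2)\,d\log(18T/\delta)}{2N}}, \tag{4}$$
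provided $N\ge8n_uT+2(d+8)\log(2T/\delta)$.

Our estimator uses only the data. Let $N=2n$; if the number of rollouts is odd, discard one. Split $Y=[Y_1\ Y_2]$ and $U=[U_1\ U_2]$ into halves, and pair them as
$$Y_c=(Y_1+\mathrm iY_2)/\sqrt2,\qquad U_c=(U_1+\mathrm iU_2)/\sqrt2.$$
Fit a complex ARX model to all time steps, and set
$$(\hat P,\hat Q)=\arg\min_{P,Q:\ P_0=I}\|\mathcal T_PY_c-\mathcal T_QU_c\|_F,\qquad \hat G_{\rm wls}=\operatorname{Re}(\hat P^{-1}*\hat Q). \tag{5}$$
The substitution $Q=P*X$ shows that $X=\hat P^{-1}*\hat Q$ is the WLS estimate from the paired data with weighting matrix $\hat W=\mathcal T_{\hat P}^\dagger\mathcal T_{\hat P}$. It is computed by the recursion $X_k=\hat Q_k-\sum_{j=1}^k\hat P_jX_{k-j}$, as in Juang et al. (1993). The pairing supplies a rotational symmetry, which centers the error of the estimated noise model.

**Theorem 2.** *There is a universal constant $c$ such that the following holds for every system (1), every $0<\delta<1$ and every even $N\ge c\tau$. Let $\tilde G$ denote either $\tilde G_{\rm wls}$ or $\tilde G^\star_{\rm wls}$.*

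*(a) There is a random variable $\Gamma$ with the law (3), the same for both estimators, such that for each seminorm $\nu$, with probability at least $1-\delta$,*
$$\nu(\tilde G-\Gamma)\le c\,\epsilon\,r_\nu\qquad\text{and}\qquad\nu(\tilde G)\le(1+c\,\epsilon)\,r_\nu. \tag{6}$$
*In particular, with probability at least $1-\delta$,*
$$\|\tilde G\|\le c\,\|F\|\sqrt{\frac{(n_u+n_y)(1+\log T)+\log(1/\delta)}{N}}. \tag{7}$$

*(b) There is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\delta$ such that*
$$\mathbb E\big[\operatorname{vec}(\tilde G)\operatorname{vec}(\tilde G)^\top\mathbf 1_\Omega\big]\preccurlyeq\Big(1+\frac{c\,\tau}{N}\Big)\operatorname{Cov}(\operatorname{vec}\Gamma). \tag{8}$$

**Proof.** The idea is to write both errors as $\mathcal T_F$ times a matrix that does not depend on the system. By taking $c$ large, we may assume that $\epsilon$ is below any given universal constant. Let $\mathcal B$ be the space of matrices $\mathcal T_X$ with real $n_y\times n_u$ blocks, and let $\Pi_{\mathcal B}$ be the orthogonal projection onto it. Put
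$$\zeta=\Pi_{\mathcal B}(\bar E\bar U^\top)/\sqrt N.$$
We need two lemmas, proved in the Appendix and in Section 4, respectively.

**Lemma 3.** *Let $p,n\ge1$ be arbitrary integers.*

*(i) Let $V$ be a real or complex standard Gaussian $pT\times n$ matrix, and let*
$$f(V)=\sup_\theta\big|\,\|\theta V\|_F-\sqrt n\,\big|,$$
*where $\theta$ ranges over the block lower-triangular Toeplitz matrices with $p$ columns per block and $\|\theta\|_F=1$. Then $f$ is $1$-Lipschitz and $\mathbb Ef(V)\lesssim\sqrt{pL}$.*

*(ii) Let $\gamma$ be standard Gaussian in a real-linear space of complex block lower-triangular Toeplitz matrices with $T$ block rows and blocks of size at most $p\times p$. Then $\mathbb E\|\gamma\|\lesssim\sqrt{pL}$.*

**Lemma 4.** *If $N\ge c\tau$, then $\mathcal T_{\tilde G_{\rm wls}}=\mathcal T_F\,\xi/\sqrt N$, where $\xi\in\mathcal B$ depends only on $(\bar U,\bar E)$. Moreover, there is a $\mathcal B$-valued function $R$ of $(\bar U,\bar E)$, with mean zero and Lipschitz constant $\lesssim\epsilon$, such that $\xi=\zeta+R$ with probability at least $1-\delta/8$.*

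Define the self-adjoint operator $S$ on $\mathcal B$ by $S\theta=\Pi_{\mathcal B}(\theta\bar U\bar U^\top)/N$. Then $\langle S\theta,\theta\rangle=\|\theta\bar U\|_F^2/N$ and $\mathbb ES=I$. It is almost surely invertible, because the first block of $\bar U$ has full row rank. Since $\|S-I\|\le2f(\bar U)/\sqrt N+f(\bar U)^2/N$, Lemma 3 and (G1) give $\mathbb E\|S-I\|^2\lesssim\epsilon^2$. Together with Lemma 4, they also give an event $\Omega'$ of probability at least $1-\delta/4$ on which
$$\|S-I\|\lesssim\epsilon,\qquad\|S-I\|\le\tfrac12,\qquad\xi=\zeta+R.$$

Given $\bar U$, the variable $\zeta$ is $\mathcal N(0,S)$. Hence $\gamma=S^{-1/2}\zeta$ is standard Gaussian in $\mathcal B$ and independent of $\bar U$. Define $\Gamma$ by $\mathcal T_\Gamma=\mathcal T_F\gamma/\sqrt N$; it has the law (3). The normal equations of the optimally weighted estimator give
$$\mathcal T_{\tilde G^\star_{\rm wls}}=\mathcal T_F\,\xi^\star/\sqrt N,\qquad\xi^\star=S^{-1}\zeta.$$
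This is the MIMO form of the factorization found by He et al. (2024). On $\Omega'$,
$$\xi^\star-\gamma=(S^{-1/2}-I)\gamma,\qquad\xi-\gamma=(S^{1/2}-I)\gamma+R. \tag{9}$$

*Part (a).* For $\theta\in\mathcal B$, set $\bar\nu(\theta)=\nu(X)$, where $\mathcal T_X=\mathcal T_F\theta/\sqrt N$. This seminorm is $s_\nu$-Lipschitz, and $\bar\nu(\gamma)=\nu(\Gamma)$.

Condition on a value of $\bar U$ with $\|S-I\|\lesssim\epsilon$. By (G1) and (G2), each of the two bounds $\bar\nu((S^{\pm1/2}-I)\gamma)\lesssim\epsilon r_\nu$ fails with probability at most $\delta/12$. By (G1) and (G3), the bound $\bar\nu(R)\lesssim\epsilon r_\nu$ also fails with probability at most $\delta/12$. Finally, $\nu(\Gamma)\le r_\nu$ fails with probability at most $\delta/2$. A union bound and (9) prove (6).

For the spectral norm, $\bar\nu(\theta)\le\|F\|\|\theta\|/\sqrt N$. Lemma 3(ii) then gives $r_\nu\lesssim\|F\|\epsilon$, which proves (7).

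*Part (b).* We use the independence of the optimal estimate and its residuals, as in Kackar and Harville (1984). Replacing $Y$ by $Y+\mathcal T_XU$, with $X$ real, adds $X$ to both estimators. Therefore $\xi-\xi^\star$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $\bar U$ and the residual $\bar E-\xi^\star\bar U/\sqrt N$. Given $\mathcal F$, the variable $\xi^\star$ is $\mathcal N(0,S^{-1})$.

Let $\Omega=\{\mathbb P(\Omega'\mid\mathcal F)\ge1/2\}$. Markov's inequality gives $\mathbb P(\Omega)\ge1-\delta/2$, and $\|S-I\|\le1/2$ almost surely on $\Omega$. For a unit vector $\phi\in\mathcal B$, the cross term vanishes, so
$$\mathbb E[\langle\phi,\xi\rangle^2\mathbf 1_\Omega]=\mathbb E[\langle\phi,S^{-1}\phi\rangle\mathbf 1_\Omega]+\mathbb E[\langle\phi,\xi-\xi^\star\rangle^2\mathbf 1_\Omega].$$
The polynomial $1-x+2x^2$ is positive everywhere and is at least $1/(1+x)$ for $x\ge-1/2$. Since $\mathbb ES=I$, the first term is at most $1+2\mathbb E\|S-I\|^2$. The second is at most $2\mathbb E[\langle\phi,\xi-\xi^\star\rangle^2\mathbf 1_{\Omega'}]$, which is $\lesssim\epsilon^2$ by (9) and the variance bound in (G1). For $\xi^\star$ only the first term occurs. Applying the linear map $\theta\mapsto\mathcal T_F\theta/\sqrt N$ proves (8). ∎

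**Remark 5.** If $\Sigma_e=\sigma_e^2I$, then $\|F\|=\sigma_e\|H\|/\sigma_u$. Compared with (4), the bound (7) removes the factor $T^{3/2}$ and replaces $T$ by $\log T$ in the required number of rollouts. It also covers MIMO systems and does not need $H$ to be known. The sharper statements are (6) and (8), whose leading terms are the Cramér–Rao values of the individual system. Unlike in (4), we have not computed the numerical constants.

## 4. Estimating the Weighting Matrix

Sections 4.1 and 4.2 prove Lemma 4. Section 4.3 shows that the factor in (8) has the right order.

### 4.1 Reduction to White Noise

We first remove the system from (5) by equivariance. This device is familiar from Gaussian group models (Améndola et al., 2021; Franks et al., 2021). Put
$$I-\alpha=\Sigma_e^{-1/2}(P*H)\Sigma_e^{1/2},\qquad\beta=\sigma_u\Sigma_e^{-1/2}(Q-P*G),$$
where constant matrices multiply each block. This maps the pairs $(P,Q)$ with $P_0=I$ bijectively onto the pairs $(\alpha,\beta)$ with $\alpha_0=0$. With $\bar U_c,\bar E_c$ paired like the data, (2) gives
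$$\mathcal T_PY_c-\mathcal T_QU_c=(I_T\otimes\Sigma_e^{1/2})(\bar E_c-\mathcal T_\alpha\bar E_c-\mathcal T_\beta\bar U_c),$$
$$P^{-1}*Q-G=F*(I-\alpha)^{-1}*\beta.$$
All output coordinates have the same regressors, so the factor $\Sigma_e^{1/2}$ does not affect the normal equations.

Let $V$ be the complex standard Gaussian $dT\times n$ matrix whose block $t$ stacks the blocks $t$ of $\bar U_c$ and $\bar E_c$. Let $\Theta$ be the space of block lower-triangular Toeplitz matrices with blocks
$$\theta_k=\begin{bmatrix}0&0\\ \beta_k&\alpha_k\end{bmatrix},\qquad\alpha_0=0,$$
and let $\Pi$ be the orthogonal projection onto $\Theta$. Then (5) becomes the minimization of $\|(I-\theta)V\|_F$ over $\Theta$. Its solution $\hat\theta(V)$ is almost surely unique for $n\ge d$, and it satisfies
$$\Pi\big((I-\hat\theta)VV^\dagger\big)=0. \tag{10}$$

The space $\Theta$ is closed under products, and its elements are nilpotent. Thus $(I-\hat\theta)^{-1}-I\in\Theta$, and its $\beta$-component is $(I-\hat\alpha)^{-1}*\hat\beta$. Write $\operatorname{Re}_\beta:\Theta\to\mathcal B$ for the contraction $\theta\mapsto\mathcal T_{\operatorname{Re}\beta}$. Since $\operatorname{Re}(\bar E_c\bar U_c^\dagger)=\bar E\bar U^\top/2$, we have
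$$\xi=\sqrt N\operatorname{Re}_\beta\big[(I-\hat\theta)^{-1}-I\big],\qquad\zeta=\sqrt N\operatorname{Re}_\beta\big[\Pi(VV^\dagger)/n\big]. \tag{11}$$
This proves the first claim of Lemma 4.

### 4.2 Convergence Rate

To expand the inverse in (11), we need $\hat\theta$ to be small in the spectral norm. Its Frobenius norm, of order $\sqrt{n_ydT/N}$, is too large to be of use. We show instead that the size of $\hat\theta$ controls its Lipschitz constant, and that the Lipschitz constant in turn controls the size with a gain of $\epsilon$.

*Step 1: a good set.* Define a self-adjoint operator on $\Theta$ and a seminorm by
$$M_V\theta=\Pi(\theta VV^\dagger)/n-\theta,\qquad\|X\|_\circ=\sup\{\|\theta^\dagger X\|_F:\theta\in\Theta,\ \|\theta\|_F=1\}.$$
Note that $\|X\|_\circ\le\|X\|_F$. Reversing time turns $\theta^\dagger$ into a block lower-triangular Toeplitz matrix and preserves the law of $V$. Lemma 3 and (G1) therefore give $\mathbb E\|V\|_\circ\lesssim\sqrt n$. They also show that, for a suitable $c_1$, the set
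$$\Omega_0=\{V:\ \|M_V\|\le c_1\epsilon,\ \ \|V\|_\circ\le\sqrt{2n}\}$$
has probability at least $1-\delta/16$. We assume $c_1\epsilon\le1/2$. By duality, for $V\in\Omega_0$ and all $X,\Delta$,
$$\|\Pi(XV^\dagger)\|_F\le\sqrt{2n}\,\|X\|_F,\qquad\|\Pi(X\Delta^\dagger)\|_F\le\|X\|_\circ\|\Delta\|_F. \tag{12}$$

*Step 2: a two-point estimate.* On $\Omega_0$, define
$$\rho(V)=\|\hat\theta(V)\|+\|\hat\theta(V)V\|_\circ/\sqrt n.$$
Take $V,V'\in\Omega_0$ with solutions $\theta,\theta'$, and let $\Delta=V'-V$. Using (10) at both points and $V'V'^\dagger=VV^\dagger+\Delta V'^\dagger+V\Delta^\dagger$, we obtain
$$n(I+M_{V'})(\theta'-\theta)=\Pi\big((I-\theta)\Delta V'^\dagger\big)+\Pi\big((I-\theta)V\Delta^\dagger\big). \tag{13}$$
By (12), the right side has norm at most $2\sqrt{2n}\,(1+\rho(V))\|\Delta\|_F$. Hence
$$\|\theta'-\theta\|_F\le6(1+\rho(V))\|\Delta\|_F/\sqrt n. \tag{14}$$
It follows that
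$$\|\theta'V'-\theta V\|_F\le\sqrt{2n}\,\|\theta'-\theta\|_F+\|\theta\|\|\Delta\|_F\le10(1+\rho(V))\|\Delta\|_F,$$
and so
$$1+\rho(V')\le(1+\rho(V))\big(1+16\|\Delta\|_F/\sqrt n\big).$$
Thus $\log(1+\rho)$ is $16/\sqrt n$-Lipschitz on $\Omega_0$. Extend it to the whole space with the same constant, and denote the mean of the extension by $\log\mu$. By (G1), for a suitable $c_2$, the set
$$\Omega_1=\{V\in\Omega_0:\ |\log(1+\rho(V))-\log\mu|\le c_2\epsilon\}$$
has probability at least $1-\delta/8$. We assume $c_2\epsilon\le\log2$. Then (14) shows that $\hat\theta$ is Lipschitz on $\Omega_1$ with constant $\kappa=12\mu/\sqrt n$.

*Step 3: centered extensions.* Consider the compact group of diagonal unitary matrices $g$ that act on block $t$ as
$$\omega^t\operatorname{diag}(\lambda_1I_{n_u},\lambda_2I_{n_y}),\qquad|\omega|=1,\quad\lambda_1,\lambda_2\in\{-1,1\}.$$
Because $V$ is complex Gaussian, $gV$ has the law of $V$. The map $\theta\mapsto g\theta g^\dagger$ sends $(\alpha_k,\beta_k)$ to $(\omega^k\alpha_k,\lambda_1\lambda_2\omega^k\beta_k)$. It preserves $\Theta$, and only $0$ is fixed by all $g$. Moreover, $\hat\theta(gV)=g\hat\theta(V)g^\dagger$, and $\Omega_0$, $\rho$ and $\Omega_1$ are invariant.

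Let $h:\Omega_1\to\Theta$ be Lipschitz with $h(gV)=gh(V)g^\dagger$. By Kirszbraun's theorem it has an extension $h_0$ to the whole space with the same Lipschitz constant. The Haar average
$$\bar h(V)=\int g^\dagger h_0(gV)\,g\,\mathrm dg$$
is again such an extension, and $\bar h(gV)=g\bar h(V)g^\dagger$. Its mean is fixed by all $g$, so $\mathbb E\bar h(V)=0$.

*Step 4: bounding $\mu$.* Let $\bar\theta$ be this extension of $\hat\theta|_{\Omega_1}$. Let $\gamma$ be standard Gaussian in $\Theta$, viewed as a real space, and independent of $V$. By (G3) and Lemma 3(ii),
$$\mathbb E\|\bar\theta(V)\|\lesssim\kappa\,\mathbb E\|\gamma\|\lesssim\mu\epsilon.$$
The choice $g=-I$ shows that $\bar\theta$ is even, so $\bar\theta(V)V$ has mean zero. With $V''$ an independent copy of $V$, (G3) gives
$$\mathbb E\|\bar\theta(V)V\|_\circ\lesssim\mathbb E\big\|\mathrm D\bar\theta(V)[V'']\,V\big\|_\circ+\mathbb E\|\bar\theta(V)V''\|_\circ.$$
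By (G2), applied conditionally on $V$, the first term is at most $\kappa\,\mathbb E\|\gamma V\|_\circ$. For a fixed $\theta$, (G2) also gives $\mathbb E\|\theta V\|_\circ\le\|\theta\|\,\mathbb E\|V\|_\circ$. Therefore
$$\mathbb E\|\bar\theta(V)V\|_\circ\lesssim\big(\kappa\,\mathbb E\|\gamma\|+\mathbb E\|\bar\theta(V)\|\big)\sqrt n\lesssim\mu\epsilon\sqrt n.$$

We have shown that $\mathbb E[\rho\mathbf 1_{\Omega_1}]\le c_3\mu\epsilon$. As $\mathbb P(\Omega_1)\ge1/2$, some point of $\Omega_1$ has $\rho\le2c_3\mu\epsilon$. The definition of $\Omega_1$ then gives
$$\mu\exp(-c_2\epsilon)\le1+2c_3\mu\epsilon.$$
For small $\epsilon$ this implies $\mu\le1+c_4\epsilon$. Using the definition of $\Omega_1$ once more,
$$\rho(V)\lesssim\epsilon\qquad\text{for every }V\in\Omega_1. \tag{15}$$

*Step 5: the remainder.* For $V,V'\in\Omega_1$, rearrange (13) as
$$\theta'-\theta-\tfrac1n\Pi(V'V'^\dagger-VV^\dagger)=-M_{V'}(\theta'-\theta)-\tfrac1n\Pi(\theta\Delta V'^\dagger)-\tfrac1n\Pi(\theta V\Delta^\dagger).$$
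By (12), (14) and (15), each term on the right has Frobenius norm $\lesssim\epsilon\|\Delta\|_F/\sqrt n$. Furthermore,
$$(I-\theta')^{-1}-(I-\theta)^{-1}=(I-\theta')^{-1}(\theta'-\theta)(I-\theta)^{-1},$$
which by (15) differs from $\theta'-\theta$ by $\lesssim\epsilon\|\theta'-\theta\|_F$. Hence
$$h(V)=(I-\hat\theta(V))^{-1}-I-\Pi(VV^\dagger)/n$$
has Lipschitz constant $\lesssim\epsilon/\sqrt n$ on $\Omega_1$. It satisfies $h(gV)=gh(V)g^\dagger$, so Step 3 provides a centered extension $\bar h$. By (11), the function $R=\sqrt N\operatorname{Re}_\beta\bar h(V)$ has the properties stated in Lemma 4. ∎

### 4.3 Lower Bound

Take $\sigma_u=1$ and $\Sigma_e=I$, and consider the quadratic loss $\mathcal L=\|H^{-1}*\tilde G\|_F^2$. Its Cramér–Rao value is the same for all systems:
$$J_0=\mathbb E\|H^{-1}*\Gamma\|_F^2=\frac{n_un_y}N\sum_{t=1}^T\frac1t.$$
By (8), the estimator (5) satisfies $\mathbb E[\mathcal L\mathbf 1_\Omega]\le(1+c\tau/N)J_0$.

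**Theorem 6.** *Let $T\ge4$, $N\ge1$ and $0<\delta<1$. Every estimator satisfies*
$$\sup_{\text{systems}}\ \inf_{\mathbb P(\Omega)\ge1-\delta}\mathbb E[\mathcal L\mathbf 1_\Omega]\ \ge\ \Big(1+c'\min\Big\{1,\frac{dL}N\Big\}-c\sqrt\delta\Big)J_0.$$

**Proof.** We use a diffuse Gaussian prior, scaled so that it is compatible with convolution.

*Step 1: the posterior.* Consider the systems $Y=\mathcal T_\alpha Y+\mathcal T_\beta U+E$ with real $\alpha,\beta$ and $\alpha_0=0$. Each is an ARX model and has a realization (1), with $H=(I-\alpha)^{-1}$ and $G=H*\beta$. Let $\alpha_k=\lambda^k\alpha_k^0$ for $k\geq1$ and $\beta_k=\lambda^{k+1}\beta^0_k$ for $k\geq0$, where the $\alpha^0_k,\beta^0_k$ are independent standard Gaussian matrices. We will let $\lambda\to\infty$ with $(\alpha^0,\beta^0,U,E)$ fixed.

Given the data, the $n_y$ rows of $(\alpha,\beta)$ are independent Gaussians. Their common precision is the quadratic form
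$$(a,b)\mapsto\|\mathcal T_aY+\mathcal T_bU\|_F^2+\sum_k\big(\lambda^{-2k}\|a_k\|^2+\lambda^{-2k-2}\|b_k\|^2\big),\qquad a_0=0.$$
Since $\mathcal L=\|\hat G-\alpha*\hat G-\beta\|_F^2$, its posterior mean $J$ is at least $n_y$ times the total variance of $a*\hat G+b$ under this precision.

We compute that variance in the coordinates $a'=a*H$ and $b'=b+a*G$. With $X=H^{-1}*\tilde G$,
$$\mathcal T_aY+\mathcal T_bU=\mathcal T_{a'}E+\mathcal T_{b'}U,\qquad a*\hat G+b=b'+a'*X.$$
The inverse map is $a=a'*(I-\alpha)$, $b=b'-a'*\beta$, and $a'_0=0$. For fixed $(a',b')$, both $\lambda^{-k}a_k$ and $\lambda^{-k-1}b_k$ tend to zero, so the prior part of the precision vanishes in the limit.

Let $x$ be the row vector with blocks $\sqrt{N(T-k)}\,(b'_k,a'_k)$, omitting $a'_0$. In these coordinates the precision matrix $\Lambda$ tends to $I+M$, where
$$x(I+M)x^\top=\|\mathcal T_{a'}E+\mathcal T_{b'}U\|_F^2,\qquad\mathbb EM=0.$$
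Write $b'=x\Phi$ and $a'*X=x\Phi_X$. Then $n_y\|\Phi\|_F^2=J_0$, the matrix $\Phi_X$ is linear in $X$, and $\langle\Phi,\Phi_X\rangle=0$. Completing the square gives
$$\operatorname{tr}\big[(\Phi+\Phi_X)^\top\Lambda^{-1}(\Phi+\Phi_X)\big]\ge2\|\Phi\|_F^2-\operatorname{tr}(\Phi^\top\Lambda\Phi)+\frac{\|\Phi+\Phi_X-\Lambda\Phi\|_F^2}{\|\Lambda\|}.$$
Minimize over $X$ and then let $\lambda\to\infty$. This yields $\liminf J\ge J_0J_1$, where
$$J_1=1-\frac{\operatorname{tr}(\Phi^\top M\Phi)}{\|\Phi\|_F^2}+\min\Big\{1,\frac{\chi}{1+\|M\|}\Big\},\qquad\chi=\min_X\frac{\|M\Phi-\Phi_X\|_F^2}{\|\Phi\|_F^2}.$$
The trace term is a convex combination of diagonal entries of $M$, each with mean zero and variance at most $2$. In particular, $\mathbb EJ_1^2\lesssim1$.

*Step 2: the size of $\chi$.* Let $v_t^{(i)}\in\mathbb R^d$ stack $u_t^{(i)}$ and $e_t^{(i)}$. For $m,l\ge1$, define
$$q_{m,l}=\frac1{Nl}\sum_{i=1}^N\sum_{r=0}^{l-1}v^{(i)}_{r+m}u_r^{(i)\top}.$$
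For $1\le j<k<T$, put $m=k-j$ and $l=T-k$. The $(j,k)$ block of $M\Phi-\Phi_X$ is $(q_{m,l}-X'_m)/\sqrt{N(l+m)}$, where $X'_m$ is $X_m$ padded with zeros.

The summands of $q_{m,l}$ are uncorrelated and their entries have unit variance. Hence $\mathbb E\|q_{m,l}-q_{m,2l}\|_F^2=dn_u/(2Nl)$. Pairing $l$ with $2l$ eliminates $X'_m$ and uses each index at most twice, so
$$\|M\Phi-\Phi_X\|_F^2\ge\sum_{2l+m<T}\frac{\|q_{m,l}-q_{m,2l}\|_F^2}{4N(2l+m)}.$$
Since $\|\Phi\|_F^2\le n_uL/N$,
$$\mathbb E\chi\ge\frac d{8NL}\sum_{2l+m<T}\frac1{l(2l+m)}\gtrsim\frac{dL}N.$$
For the last inequality, the sum is nonempty when $T\ge4$, and for large $T$ the terms with $l\le\sqrt T$ contribute $\gtrsim L^2$.

As a multiple of the squared distance from $M\Phi$ to a fixed subspace, $\chi$ is a nonnegative polynomial of degree four in Gaussian variables. Hypercontractivity gives $\mathbb E\chi^2\lesssim(\mathbb E\chi)^2$. By the Paley–Zygmund inequality, $\chi\ge\mathbb E\chi/2$ with probability bounded below by a universal constant. Lemma 3 gives $\mathbb E\|M\|\lesssim1+dL/N$. Combining these facts with Markov's inequality, we obtain
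$$\mathbb EJ_1\ge1+c'\min\{1,dL/N\}.$$

*Step 3: removing an event.* Let $t=J_0/\sqrt\delta$. For every system and every event with $\mathbb P(\Omega)\ge1-\delta$,
$$\mathbb E[\mathcal L\mathbf 1_\Omega]\ge\mathbb E\min\{\mathcal L,t\}-t\delta.$$
Given the data, $\mathcal L$ is the squared norm of a Gaussian vector, so its conditional second moment is at most $3J^2$. For any number $0\le w\le J$, apply $\min\{s,t\}\ge s-s^2/(4t)$ to $s=\mathcal Lw/J$. This gives
$$\mathbb E[\min\{\mathcal L,t\}\mid\text{data}]\ge w-3w^2/(4t).$$
Use this pointwise with $w=\min\{J,J_0J_1^+\}$, where $J_1^+=\max\{J_1,0\}$, and average over the prior and the data. By dominated convergence as $\lambda\to\infty$, the supremum in the theorem is at least $J_0\{\mathbb EJ_1-\sqrt\delta\,(1+\mathbb EJ_1^2)\}$. ∎

**Remark 7.** Let $T\ge4$. By Theorems 2 and 6, the worst-case ratio $\mathbb E[\mathcal L\mathbf 1_\Omega]/J_0$ can be made at most $1+o(1)$ for every fixed $\delta$ if and only if $N/(dL)\to\infty$. If $c\,dL\le N\le\exp(dL)$ and $\sqrt\delta$ is a small constant multiple of $dL/N$, then $\tau\lesssim dL$. In this range the smallest possible relative excess over the Cramér–Rao value has exact order $(n_u+n_y)\log T/N$, and (5) attains it.

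The supremum in Theorem 6 allows any state dimension. A known low-order structure is additional information, which the benchmark (3) does not use.

## 5. Examples

For the Frobenius norm, (3) gives the leading term in closed form:
$$\mathbb E\|\Gamma\|_F^2=\frac{n_u}N\sum_{k=0}^{T-1}\|F_k\|_F^2\sum_{t=k+1}^T\frac1t. \tag{16}$$
Consider the scalar system with $A=K=\lambda$, $C=1$ and $\sigma_u=\sigma_e=1$, so that $H_k=\lambda^k$. For fixed $\lambda$ and $\delta$, the bounds on $\|\tilde G\|/\|H\|$ have the following orders.

| System | Bound (4), true weights | Theorem 2, estimated weights |
|---|---|---|
| $\lvert\lambda\rvert<1$ | $\sqrt{T^3L/N}$ | $\sqrt{L/N}$ |
| $\lvert\lambda\rvert=1$ | $\sqrt{T^3L/N}$ | $1/\sqrt N$ |
| $\lvert\lambda\rvert>1$ | $\sqrt{T^3L/N}$ | $1/\sqrt{NT}$ |

The first two rows follow directly from (16). The last follows from $1/T\le\sum_{t=k+1}^T1/t\le(T-k)^2/T$ and the geometric growth of $H_k$.

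In the unstable case, Lemma 1 shows that for $N\ge T$ the normalized error of OLS is $\gtrsim1/\sqrt N$ with probability at least $0.9$. The actual errors of OLS and of (5) therefore differ by a factor of order at least $\sqrt T$.

## 6. Conclusion

We have shown that WLS with an estimated weighting matrix attains the Cramér–Rao bound for the Markov parameters, with a relative excess of order $(n_u+n_y)\log T/N$ at a fixed confidence level. The guarantee is uniform over all MIMO systems in innovations form, and the number of trajectories it requires is optimal up to a constant. The analysis relies on Gaussian signals and on pairing the rollouts. Whether the same bound holds for the real ARX fit without pairing, or for non-Gaussian innovations, remains open.

## Appendix. Proof of Lemma 3

We split the Toeplitz matrix into two parts. One is handled by circulant embedding, a standard tool for random Toeplitz matrices (Meckes, 2007), and the other by (G4).

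*Reduction.* The Lipschitz property is immediate. Let $V$ be real, with $p\times n$ blocks $V_r$, and set $V_r=0$ outside $0\le r<T$. Let $Z$ have the blocks
$$Z_{a,s}=V_{a-s}/\sqrt a,\qquad1\le a,s\le T.$$
If the blocks of $\theta=\mathcal T_X$ have one row and $x_a=\sqrt a\,X_{T-a}$, then $\|x\|=\|\theta\|_F$ and $\|xZ\|=\|\theta V\|_F$. Several rows are handled by summing squares. Thus
$$f(V)\le\min\big\{\|ZZ^\dagger-nI\|/\sqrt n,\ \|ZZ^\dagger-nI\|^{1/2}\big\},$$
and the same holds for complex $V$.

Let $Z'$ be an independent copy of the real matrix $Z$. We have $\mathbb EZZ^\top=nI$, and $(Z\pm Z')/\sqrt2$ are independent copies of $Z$. Therefore
$$\mathbb E\|ZZ^\top-nI\|\le\mathbb E\|ZZ^\top-Z'Z'^\top\|\le2\,\mathbb E\|ZZ'^\top\|.$$
In the complex case, expanding the Gram matrix of $(Z+\mathrm iZ')/\sqrt2$ gives the same bound with $3$ in place of $2$. For (i), it thus suffices to prove
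$$\mathbb E\|ZZ'^\top\|\lesssim\sqrt{npL}+pL. \tag{17}$$

*Decomposition.* For $j\ge0$, let $\mathsf P_j$ project onto the block indices in $(2^{j-1},2^j]$. For $m\ge0$, let $\psi_m$ be the piecewise linear hat function supported on $[2^{m-1},2^{m+1}]$ with $\psi_m(2^m)=1$. Let $\Psi_m$ multiply block column $s$ by $\psi_m(s)$. Since $\sum_m\psi_m(s)=1$ for $s\ge1$ and $Z$ is lower triangular,
$$Z=\sum_{q\ge0}Z_q,\qquad Z_q=\sum_{m\ge0}\mathsf P_{m+q}Z\Psi_m.$$
Put $q_0=2+\lceil2\log_2L\rceil$, $Z_{\rm near}=\sum_{q\le q_0}Z_q$ and $Z_{\rm far}=Z-Z_{\rm near}$.

*The near part.* Fix $m$ and $q$. For $0\le h<2^q$, the rows $a\in(h2^m,(h+1)2^m]$ and the columns $s<2^{m+1}$ involve only the blocks $V_r$ with
$$r\in I_h=\big((h-2)2^m,\ (h+1)2^m\big).$$
For any integer $\ell\ge3\cdot2^m$, place these blocks in a block circulant matrix of order $\ell$, with $V_r$ on the diagonal $r$ modulo $\ell$. Let $\mathcal C$ stack the $2^q$ circulants. Up to zero columns,
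$$\mathsf P_{m+q}Z\Psi_m=\mathcal K\mathcal C\Psi_m,$$
where $\mathcal K$ selects and rescales rows, and $\|\mathcal K\|\le2^{(1-m-q)/2}$.

The discrete Fourier transform makes $\mathcal C$ block diagonal, with blocks
$$\hat V(\omega)=\Big(\sum_{r\in I_h}V_r\omega^r\Big)_{0\le h<2^q},\qquad\omega^\ell=1.$$
Each $I_h$ contains at most $3\cdot2^m$ integers, and each integer lies in at most three of these intervals. Hence the real and the imaginary part of $\hat V(\omega)$ each have the law of a fixed matrix of norm at most $3\cdot2^{m/2}$ times a standard Gaussian $2^qp\times n$ matrix.

Define
$$\kappa_q=\sqrt p+2^{-q/2}\sqrt L,\qquad\kappa'_q=\kappa_q+2^{-q/2}\sqrt n.$$
The terms of $Z_q$ with $m$ of equal parity have disjoint rows and columns. There are $\lesssim T$ pairs $(m,\omega)$ when $\ell=2^{m+3}$. By (G1) and a union bound, $\mathbb E\|Z_q\|\lesssim\kappa'_q$.

Next,
$$Z_qZ_{q'}'^\top=\sum_{|m-m'|\le1}\mathsf P_{m+q}Z\,\Psi_m\Psi_{m'}\,Z'^\top\mathsf P_{m'+q'}.$$
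For each fixed $m'-m$ the terms have disjoint rows and columns, so the norm of the sum is at most three times that of its largest term. Embed both factors of a term with $\ell=2^{m+3}$. On $\mathbb Z_\ell$, the function $\psi_m\psi_{m'}$ is bounded by one and has increments at most $48/\ell$. By Parseval's identity, its Fourier coefficients $\varphi_k$, $|k|\le\ell/2$, satisfy $\sum k^2|\varphi_k|^2\lesssim1$. Hence $\sum|\varphi_k|\lesssim1$. Multiplication by a character only shifts frequencies, so the term has norm
$$\lesssim2^{-m-(q+q')/2}\max_{\omega,\omega'}\|\hat V(\omega)\hat V'(\omega')^\dagger\|.$$

Let $z,z'$ be independent standard Gaussian matrices of sizes $k\times n$ and $k'\times n$, with $k'\le k$. Condition on $z'$ and restrict $z$ to the row space of $z'$. Then (G1) gives, with probability at least $1-2\exp(-t^2/2)$,
$$\|zz'^\top\|\le(2\sqrt k+t)(\sqrt n+\sqrt{k'}+t).$$
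A union bound over the $\lesssim T^2$ choices of $(m,m',\omega,\omega')$ yields
$$\mathbb E\|Z_qZ_{q'}'^\top\|\lesssim\kappa_q\kappa'_{q'}+\kappa_{q'}\kappa'_q.$$
Since $q_0\lesssim\sqrt L$, we have $\sum_{q\le q_0}\kappa_q\lesssim\sqrt{pL}$. Summing over $q,q'\le q_0$ gives
$$\mathbb E\|Z_{\rm near}\|\lesssim\sqrt n+\sqrt{pL},\qquad\mathbb E\|Z_{\rm near}Z_{\rm near}'^\top\|\lesssim\sqrt{npL}+pL. \tag{18}$$

*The far part.* The blocks of $Z_{\rm far}$ are those of $Z$ multiplied by weights in $[0,1]$. These weights vanish unless $s<\eta a$, where $\eta=2^{1-q_0}\le1/(2L^2)$. Thus $V_r$ occurs at most $2\eta r$ times, each time with squared coefficient at most $1/r$. Distinct Gaussian variables occupy disjoint entries, so
$$\|\operatorname{Cov}Z_{\rm far}\|\le L^{-2},\qquad\mathbb EZ_{\rm far}Z_{\rm far}^\top\preccurlyeq nI,\qquad\mathbb EZ_{\rm far}^\top Z_{\rm far}\preccurlyeq pL\,I.$$
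Since $L^{-1}\log^{3/2}((p+n)T)\lesssim\sqrt L+\sqrt{p+n}$, (G4) gives
$$\mathbb E\|Z_{\rm far}\|\lesssim\sqrt n+\sqrt{pL}. \tag{19}$$

Let $X$ be a fixed matrix of the size of $Z$, and let $X^{(i)}$ consist of its columns associated with column $i$ of $V$. The Gaussian matrix $\mathcal Z=Z_{\rm far}X^\top=\sum_iZ_{\rm far}^{(i)}X^{(i)\top}$ satisfies
$$\|\mathbb E\mathcal Z^\top\mathcal Z\|\le pL\|X\|^2,\qquad\|\mathbb E\mathcal Z\mathcal Z^\top\|\le\sum_i\|X^{(i)}\|^2,\qquad\|\operatorname{Cov}\mathcal Z\|\le L^{-2}\|X\|^2.$$
It has size $pT\times pT$, so (G4) gives
$$\mathbb E\|Z_{\rm far}X^\top\|\lesssim\sqrt{pL}\,\|X\|+\Big(\sum_i\|X^{(i)}\|^2\Big)^{1/2}.$$
Apply this conditionally with $X=Z'$ and with $X=Z'_{\rm near}$. In both cases, (18) and (19) give $\mathbb E\|X\|\lesssim\sqrt n+\sqrt{pL}$. The same bounds for $n=1$, together with (G1), give $\mathbb E\|X^{(i)}\|^2\lesssim pL$. Now (17) follows from (18) and
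$$ZZ'^\top=Z_{\rm near}Z_{\rm near}'^\top+Z_{\rm far}Z'^\top+Z_{\rm near}Z_{\rm far}'^\top.$$

*Part (ii).* By (G2), zero padding and separation of real and imaginary parts, it suffices to treat the full real space with $p\times p$ blocks. Reversing the block rows of $\gamma$ gives a Hankel matrix $\mathcal H$. Its $(a,s)$ block is $z_r/\sqrt r$ for $r=a+s-1\le T$, and zero otherwise, where the $z_r$ are independent standard Gaussian matrices.

Fix $q\ge0$. The matrices $\mathsf P_{m+q}\mathcal H\mathsf P_m$, $m\ge0$, have disjoint rows and columns. Each is block Toeplitz after its block columns are reversed, and involves only indices $r>2^{m+q-1}$. Apply the circulant embedding above with $n=p$, absorbing the factors $r^{-1/2}\le2^{(1-m-q)/2}$ into the Fourier sums. This gives
$$\mathbb E\Big\|\sum_m\mathsf P_{m+q}\mathcal H\mathsf P_m\Big\|\lesssim\kappa_q.$$
Since $\mathcal H^\top$ has the law of $\mathcal H$, the blocks $\mathsf P_j\mathcal H\mathsf P_m$ with $|j-m|\le q_0$ contribute $\lesssim\sqrt{pL}$ in total.

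In the remaining blocks, $\min\{a,s\}<2^{-q_0}r$, so $z_r$ occurs at most $\eta r$ times. This part has covariance of norm at most $\eta\le L^{-2}$, and both of its second-moment matrices are bounded by $pL\,I$. By (G4), it also contributes $\lesssim\sqrt{pL}$. ∎

## References

Amemiya, T. (1973). Generalized least squares with an estimated autocovariance matrix. *Econometrica*, 41(4), 723–732.

Améndola, C., Kohn, K., Reichenbach, P., and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.*, 5(2), 304–337.

Bandeira, A.S., Boedihardjo, M.T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 419–487.

Franks, C., Oliveira, R., Ramachandran, A., and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

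Galrinho, M., Rojas, C.R., and Hjalmarsson, H. (2018). Parametric identification using weighted null-space fitting. *IEEE Trans. Autom. Control*, 64(7), 2798–2813.

He, J., Rojas, C.R., and Hjalmarsson, H. (2024). A weighted least-squares method for non-asymptotic identification of Markov parameters from multiple trajectories. arXiv:2405.04258.

Juang, J.N., Phan, M., Horta, L.G., and Longman, R.W. (1993). Identification of observer/Kalman filter Markov parameters: Theory and experiments. *J. Guid. Control Dyn.*, 16(2), 320–329.

Kackar, R.N. and Harville, D.A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *J. Am. Stat. Assoc.*, 79, 853–862.

Lee, H. and Zhang, C. (2019). Robust guarantees for learning an autoregressive filter. arXiv:1905.09897.

Meckes, M.W. (2007). On the spectral norm of a random Toeplitz matrix. *Electron. Commun. Probab.*, 12, 315–325.

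Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Shekhtman, E., Zhou, Y., Ziemann, I., Matni, N., and Tu, S. (2025). Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434.

Zheng, Y. and Li, N. (2020). Non-asymptotic identification of linear dynamical systems using multiple trajectories. *IEEE Control Syst. Lett.*, 5(5), 1693–1698.

Zhou, Y. and Tu, S. (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
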